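# Gershgorin Disc Perfect Alignment Beyond Balanced Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gershgorin disc perfect alignment (GDPA) certifies the smallest eigenvalue $\lambda_1$ of a balanced signed graph Laplacian $M$ exactly. Equivalently, it writes $M-\lambda_1I$ as a sum of positive semidefinite $2\times2$ principal blocks. We study how large the blocks must be for an arbitrary real symmetric $K\times K$ matrix. Suppose the best diagonally scaled Gershgorin bound $g$ is below $\lambda_1$, and let $\rho=(\lambda_1-g)/(\lambda_2-g)$. We prove that blocks of size $O(K^{\rho}+\log^2K)$ always give an exact certificate. The exponent is optimal up to a constant factor: for each fixed $\rho\in(0,1]$, there are arbitrarily large matrices with ratio at most $\rho$ that need blocks of size $K^{\Omega(\rho)}$. If the graph of $M$ has no clique minor on $h$ nodes, no spectral gap is needed. Blocks of size $O((r+1)h^2\log^4h)$ then suffice, where $r$ counts the eigenvalues of the comparison matrix below $\lambda_1$. The results concern the existence of certificates, not the time needed to find them.

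**Index Terms**—Gershgorin circle theorem, signed graphs, factor width, semidefinite programming, metric learning

## 1 Introduction

A Mahalanobis distance on $K$ features is defined by a symmetric matrix $M$, which must be positive semidefinite (PSD). Enforcing this constraint is a main cost in metric learning. The Gershgorin circle theorem offers a cheap substitute, but its lower bound on the smallest eigenvalue $\lambda_1$ is usually loose.

Yang, Cheung and Hu [1] identified a setting where nothing is lost. If $M$ is a generalized Laplacian of a connected balanced signed graph, a diagonal similarity moves the left-end of every Gershgorin disc to $\lambda_1$. They called this *Gershgorin disc perfect alignment* (GDPA), and suggested using it in other semidefinite programs. Balance, however, is fragile. A single edge can destroy it, and graphs learned from data are typically only near-balanced [2]. The best scaled Gershgorin bound $g$ then falls short of $\lambda_1$.

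A scaled Gershgorin bound $\lambda$ is the same thing as a decomposition of $M-\lambda I$ into PSD $2\times2$ principal blocks [3]. We therefore say that $M$ has a *perfect alignment of order $k$* if $M-\lambda_1I$ is a sum of PSD principal blocks of size at most $k$. Balanced graphs need order at most $2$, and order $K$ always suffices. The question is what governs the order between these extremes. Because $M-\lambda_1I$ is singular, it has no margin to absorb the error of an approximate decomposition.

In this paper, we prove three results. Write $\lambda_1\le\dots\le\lambda_K$ for the eigenvalues of $M$.

1. **General graphs** (Theorem 1). Every symmetric matrix with $g<\lambda_1$ has a perfect alignment of order
$$O(K^\rho+\log^2K),\qquad \rho=\frac{\lambda_1-g}{\lambda_2-g}.$$
Thus a Gershgorin bound that is accurate relative to the spectral gap can be made exact with small blocks. No assumption is made on degrees, weights or signs.
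2. **Optimality** (Theorem 2). For each fixed $\rho\in(0,1]$, some arbitrarily large signed Laplacians with ratio at most $\rho$ need order $K^{\Omega(\rho)}$.
3. **Minor-free graphs** (Theorem 3). If the graph of $M$ has no clique minor on $h$ nodes, order $O((r+1)h^2\log^4h)$ suffices. Here $r$ is the number of eigenvalues below $\lambda_1$ once all off-diagonal entries are made nonpositive. This bound involves neither $K$ nor a spectral gap.

Both upper bounds are proved in a form that allows positivity to be restricted to a subspace, which gives certificates for higher eigenvalues as well.

Section 2 discusses earlier work, and Section 3 develops the shared tools. Sections 4 and 5 treat general and minor-free graphs. Section 6 gives the consequences for optimization, and Section 7 concludes.

## 2 Related Work

### 2.1 Exact Certificates

The least block size in a decomposition of a PSD matrix is its *factor width*, introduced by Boman *et al.* [3]. They identified factor width at most two with scaled diagonal dominance. Chordal decomposition [4] bounds factor width by treewidth plus one, which is large for grids and expanders. Johnston *et al.* [5] gave sufficient conditions that involve the eigenvalues alone. In contrast, our conditions compare the eigenvalues with the Gershgorin bound, and are designed for singular matrices.

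### 2.2 Approximate Certificates

Small blocks are widely used to approximate the PSD cone [6], and the worst-case error is studied in [7], [8]. Closest to Theorem 1 is work on convex hierarchies. Barak *et al.* [9] and Guruswami and Sinop [10] round relaxations on graphs with few small eigenvalues by conditioning on a few variables. The latter use volume sampling [11]. O'Donnell and Schramm [12] and Hopkins *et al.* [13] use random walks to turn local positivity into approximate cut bounds.

We use both ideas. The difference is that our conclusion is an exact identity, for arbitrary weights and signs. To remove the dependence on the weights, we average over elimination orders, an idea taken from Kyng and Sachdeva [14]. Our lower bound follows the approach of Charikar *et al.* [15], in which correlations on a tree are transplanted to a locally tree-like graph.

### 2.3 Minor-Free Graphs

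Theorem 3 uses the localization method of Lee *et al.* [16] and the padded decompositions of Conroy and Filtser [17]. It also uses Andreae's shortest-path decomposition [18], in the form of [19], with a hitting argument of the kind used for shallow brambles [20]. The new step is a variational choice of the diagonal scaling, similar in spirit to Forster's isotropic position [21].

## 3 Perfect Alignment of Higher Order

Throughout, $K\ge2$, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $C,c>0$ are absolute constants. We identify symmetric matrices with their quadratic forms.

### 3.1 Graphs and Comparison Matrices

The graph $\mathcal G$ of $M$ has an edge $ij$ whenever $i\neq j$ and $M_{ij}\ne0$. The sign of the edge is that of $-M_{ij}$. The graph is *balanced* if every cycle has an even number of negative edges.

The *comparison matrix* $Z$ has entries $Z_{ii}=M_{ii}$ and $Z_{ij}=-|M_{ij}|$. For a balanced graph, $Z$ is similar to $M$ via a diagonal $\pm1$ matrix. Define
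$$g=\lambda_{\min}(Z).$$

Under any diagonal similarity, $M$ and $Z$ have the same discs, so no scaled Gershgorin bound exceeds $g$. To attain $g$, let $v$ be a positive first eigenvector of $Z$ on each connected component, as in [1]. Then
$$(M_{ii}-g)v_i\ge\sum_{j\ne i}|M_{ij}|v_j,$$
with equality when $\mathcal G$ is connected. With $V=\operatorname{diag}(v)$, the matrix
$$L=V(M-gI)V \tag{1}$$
is therefore *diagonally dominant* (DD). That is, it is a nonnegative combination of the forms $(x_i\pm x_j)^2$ and $x_i^2$.

### 3.2 Factor Width

A linear form is *$k$-sparse* if it involves at most $k$ variables.

**Definition 1.** Let $A$ be PSD on a subspace $H\subseteq\mathbb R^K$. Then $\operatorname{fw}_H(A)$ is the least $k$ such that $x^\top Ax$ agrees on $H$ with a sum of squares of $k$-sparse linear forms. We omit $H$ when $H=\mathbb R^K$. We write $A\sqsubseteq_kB$ if $B-A$ is such a sum on the whole space.

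A perfect alignment of order $k$ means $\operatorname{fw}(M-\lambda_1I)\le k$. If $g=\lambda_1$, then (1) gives order $2$. As an illustration of the other case, take the unbalanced triangle
$$M=\begin{bmatrix}2&1&1\\1&2&1\\1&1&2\end{bmatrix}.$$
Here $g=0$ and $\lambda_1=1$. The form of $M-I$ is $(x_1+x_2+x_3)^2$, so the least order is $3$.

Diagonal changes of variables preserve sparsity. We use them freely, transforming $H$ along with the form.

Call a symmetric matrix $X$ *$k$-local* if all its principal submatrices of size at most $k$ are PSD. For such $X$, the relation $A\sqsubseteq_kB$ implies $\langle A,X\rangle\le\langle B,X\rangle$.

**Lemma 1.** *The condition $\operatorname{fw}_H(A)\le k$ is closed in $A$. It holds iff $\langle A,X\rangle\ge0$ for every $k$-local $X$ with columns in $H$.*

*Proof.* The restrictions to $H$ of $k$-sparse forms make up a finite union of subspaces. The squares of those of unit norm form a compact set of trace-one forms, so they generate a closed convex cone. Its dual consists of the stated matrices $X$. The bipolar theorem gives the equivalence. ∎

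### 3.3 Conditioning

The next lemma removes a PSD part from a local matrix and leaves a remainder with no dominant direction.

**Lemma 2.** *Let $p\ge1$ and $q\ge2$ be integers, and let $\Pi$ be positive diagonal. Every $(p+q)$-local $X$ with columns in $H$ can be written as $X=Y+W$, where $Y\succeq0$ has columns in $H$, $W$ is $q$-local, and*
$$\Pi^{1/2}W\Pi^{1/2}\preceq\frac{\langle\Pi,W\rangle}{p}\,I. \tag{2}$$

*Proof.* By rescaling, assume $\Pi=I$. If $K\le p+q$, take $W=0$.

For a set $S$ with $|S|\le p-1$ and $X_{SS}\succ0$, put
$$X^S=X-X_{\cdot S}X_{SS}^{-1}X_{S\cdot}.$$
The subtracted matrix is PSD with columns in $H$. Schur complements of PSD matrices are PSD, so $X^S$ is $q$-local.

Suppose no such $S$ has size $p-1$, and take a maximal one. Then $X^S$ has zero diagonal and is $2$-local. Hence $X^S=0$, and $W=0$ works.

Otherwise, let $e_j$ be the sum of the principal $j\times j$ minors of $X$, so that $e_{p-1}>0$. Let $W$ be the average of $X^S$ over $|S|=p-1$, with weights $\det X_{SS}/e_{p-1}$. Only (2) remains to be checked.

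The $(i,j)$ entry of $(\det X_{SS})X^S$ is the determinant of $X_{SS}$ bordered by row $i$ and column $j$. When $X_{SS}$ is singular, this bordered determinant vanishes, because a null vector of $X_{SS}$ extends by zeros to a null vector of the PSD submatrix on $S\cup\{i,j\}$. We may therefore sum over all $S$ of size $p-1$, which gives
$$e_{p-1}W=e_pI-\sum_{|U|=p+1}\operatorname{adj}(X_{UU}), \tag{3}$$
with each adjugate padded by zeros. Indeed, the $i$-th diagonal entry on either side is the sum of the principal $p\times p$ minors containing $i$. For $i\ne j$, the terms match under $U=S\cup\{i,j\}$.

Each adjugate in (3) is PSD, so $W\preceq(e_p/e_{p-1})I$. Summing the diagonal entries gives $\operatorname{tr}W=pe_p/e_{p-1}$. ∎

Lemmas 1 and 2 give the following reduction. If $A$ is PSD on $H$, then
$$\langle A,W\rangle\ge0\ \text{ for all $q$-local $W$ satisfying (2)}\quad\Longrightarrow\quad\operatorname{fw}_H(A)\le p+q. \tag{4}$$

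## 4 GDPA for General Signed Graphs

### 4.1 Alignment from a Spectral Gap

**Theorem 1.** *Let $M$ be a real symmetric $K\times K$ matrix. Let $\lambda>g$, and suppose $M-\lambda I$ is PSD on a subspace $H$. For every $\kappa\in(1,K]$,*
$$\operatorname{fw}_H(M-\lambda I)\le C\Big(\log^2K+\kappa+\sum_{j=1}^K\kappa^{-(\lambda_j-\lambda)/(\lambda-g)}\Big). \tag{5}$$
*In particular, suppose $g<\lambda_1$. For $1\le N<K$, let $\rho_N=(\lambda_1-g)/(\lambda_{N+1}-g)$. Then*
$$\operatorname{fw}(M-\lambda_1I)=O\big(N+K^{\rho_N}+\log^2K\big). \tag{6}$$

The bound in the introduction is the case $N=1$. To prove Theorem 1, we first establish two lemmas. The first compares a DD form with its Schur complement, using only sparse squares.

**Lemma 3.** *Let $Q$ be a DD form, and let $\bar Q$ be its minimum over $n$ of its variables. For every integer $q\ge2$,*
$$\bar Q\sqsubseteq_{q+1}\alpha_nQ,\qquad\alpha_n=\prod_{j=1}^n\Big(1+\frac{2}{(q-1)j}\Big).$$

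*Proof.* We induct on $n$, the case $n=0$ being trivial. Let $x_i$ be one of the $n$ variables. Collect the terms of $Q$ that contain it:
$$Q_i=\sum_ew_e(x_i-y_e)^2.$$
Each $y_e$ is either $0$ or $\pm x_j$ with $j\ne i$. Let $R_i=\min_{x_i}Q_i$. We claim that $R_i$ is DD and that
$$R_i\sqsubseteq_{q+1}\Big(1+\frac1{q-1}\Big)Q_i. \tag{7}$$

This is trivial if $d=\sum_ew_e$ is zero. Otherwise, let $y$ equal $y_e$ with probability $w_e/d$. Then
$$R_i=d\operatorname{Var}(y)=\frac1d\sum_{e<f}w_ew_f(y_e-y_f)^2,$$
which is DD. If $\bar y$ is the mean of $q$ independent copies of $y$, then
$$d\,\mathbb E(x_i-\bar y)^2=Q_i-(1-1/q)R_i.$$
The left side is a sum of squares of $(q+1)$-sparse forms, which proves (7).

Applying the induction hypothesis to the DD form $Q-Q_i+R_i$ gives
$$\bar Q\sqsubseteq_{q+1}\alpha_{n-1}\Big(Q+\frac{Q_i}{q-1}\Big).$$
Average this over the $n$ choices of $i$. Every term of $Q$ contains at most two variables, so $\sum_iQ_i\sqsubseteq_22Q$, and the result follows. ∎

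The second lemma limits how fast correlations can decay along a signed random walk.

**Lemma 4.** *Let $\Pi=\operatorname{diag}(\pi_i)$ be positive. Let $R$ have absolute row sums at most $1$, with $\Pi R$ symmetric. If $W$ is $(q+1)$-local and $\langle\Pi,W\rangle=1$, then*
$$(1-1/q)\,\langle\Pi R^2,W\rangle\ge\langle\Pi R,W\rangle^2-1/q.$$

*Proof.* Let $y_i$ equal $\operatorname{sign}(R_{ij})x_j$ with probability $|R_{ij}|$, and $0$ with the remaining probability. Then $\mathbb Ey_i=(Rx)_i$. Since $\pi_i|R_{ij}|=\pi_j|R_{ji}|$, the diagonal form $\Pi'=\sum_i\pi_i\mathbb Ey_i^2$ is at most $\Pi$ entrywise.

Let $\bar y_i$ be the mean of $q$ independent copies of $y_i$. For real $a$, the form $\sum_i\pi_i\mathbb E(ax_i-\bar y_i)^2$ is a sum of squares of $(q+1)$-sparse forms. Its matrix is
$$a^2\Pi-2a\Pi R+(1-1/q)\Pi R^2+\Pi'/q.$$
Pair this with $W$ and take $a=\langle\Pi R,W\rangle$. ∎

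We now prove Theorem 1.

*Proof.* Put $\ell=\ln K$. By enlarging $C$, we may assume $\ell\ge4$. Take $L$ and $V$ from (1), and set
$$\Pi=V^2,\qquad\gamma=\lambda-g,\qquad a_j=(\lambda_j-g)/\gamma\ge0.$$
Then $V(M-\lambda I)V=L-\gamma\Pi$. Choose
$$q=\lceil60\kappa+8\ell^2\rceil+1,\qquad p=\Big\lfloor60\kappa\Big(1+\sum_j\kappa^{-a_j}\Big)\Big\rfloor+1.$$
The number $p+q+1$ is bounded by the right side of (5). By (4), it suffices to rule out a $(q+1)$-local $W$ that satisfies (2) and has $\langle L,W\rangle<\gamma\langle\Pi,W\rangle$. Since $L$ is DD, $\langle L,W\rangle\ge0$. We may thus normalize $\langle\Pi,W\rangle=1$.

*Step 1: one step of a walk.* Let $s=\ln\kappa\le\ell$, and let $t=2^J$ be the power of two in $[\ell^2,2\ell^2)$. Define
$$\eta=\frac{s}{t\gamma},\qquad P=(\Pi+\eta L)^{-1}\Pi,\qquad\omega(n)=\langle\Pi P^n,W\rangle.$$

Suppose $(\Pi+\eta L)y=\Pi x$. At an index where $|y_i|$ is largest, diagonal dominance gives $|y_i|\le|x_i|$. Hence $P$ and its powers have absolute row sums at most $1$. Each $\Pi P^n$ is symmetric.

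The form
$$\eta\,z^\top Lz+\sum_i\pi_i(z_i-x_i)^2$$
is DD in $(z,x)$, and its minimum over $z$ is $x^\top\Pi(I-P)x$. Apply Lemma 3 and then substitute $z=x$, which does not increase the number of variables in any square. This gives
$$\Pi(I-P)\sqsubseteq_{q+1}\alpha_K\eta L,\qquad\alpha_K\le e^{2(1+\ell)/(q-1)}\le1+1/\ell.$$
Pairing with $W$ yields
$$\omega(1)\ge b:=1-(s+1)/t.$$
We have $(s+1)/t\le1/2$, and $(1-u)^{-1}\le e^{u+u^2}$ for $0\le u\le1/2$. Therefore
$$B:=b^{-t}\le e^{s+1+25/16}\le15\kappa.$$

*Step 2: repeated doubling.* Define $\varepsilon_0=0$ and $\varepsilon_{j+1}=2\varepsilon_j+b^{-2^{j+1}}/q$. This sequence is increasing, and
$$\varepsilon_J=\frac1q\sum_{n=1,2,4,\dots,t/2}nB^{1/n}.$$
For $n\ge2$, apply the arithmetic–geometric mean inequality to $B/n$ and $n-1$ copies of $n^{1/(n-1)}\le2$. It gives $nB^{1/n}\le B/n+2n$, which also holds for $n=1$. Hence
$$\varepsilon_J\le(2B+2t)/q\le1/2.$$

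Suppose $\omega(2^j)\ge b^{2^j}(1-\varepsilon_j)$ for some $j<J$. Then
$$\omega(2^j)^2-1/q\ge b^{2^{j+1}}(1-\varepsilon_{j+1})>0.$$
Lemma 4 with $R=P^{2^j}$ gives the same lower bound for $\omega(2^{j+1})$. By induction,
$$\omega(t)\ge\frac1{2B}\ge\frac1{30\kappa}. \tag{8}$$

*Step 3: a trace bound.* The matrix
$$\Pi^{1/2}P^t\Pi^{-1/2}=\big(I+\eta(M-gI)\big)^{-t}$$
is PSD. Pairing it with (2) gives
$$\omega(t)\le\frac1p\sum_j(1+sa_j/t)^{-t}.$$
For $0\le u\le\ell$, we have $(1+u/t)^{-t}\le e^{-u+u^2/(2t)}\le2e^{-u}$. For $u>\ell$, monotonicity gives the bound $2/K$. Thus
$$\omega(t)\le\frac2p\Big(1+\sum_j\kappa^{-a_j}\Big)<\frac1{30\kappa}.$$
This contradicts (8) and proves (5).

For (6), take $\lambda=\lambda_1$ and $\kappa=K^{\rho_N}$. The first $N$ summands in (5) are at most $1$. Each remaining summand is at most $\kappa^{1-1/\rho_N}=\kappa/K$. ∎

### 4.2 Optimality of the Exponent

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\rho\in(0,1]$ and infinitely many $K$, some signed Laplacian $M$ of a $14$-regular graph on $K$ nodes satisfies*
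$$0<\frac{\lambda_1-g}{\lambda_2-g}\le\rho\qquad\text{and}\qquad\operatorname{fw}(M-\lambda_1I)\ge K^{c\rho}.$$

*Proof.* Lubotzky, Phillips and Sarnak [22] constructed arbitrarily large $14$-regular graphs with second largest adjacency eigenvalue at most $2\sqrt{13}$ and girth at least $\frac23\log_{13}K$. Take one with $K$ large in terms of $\rho$. Its Laplacian $L_0$ has second eigenvalue greater than $6$.

*Step 1: the matrix.* A greedy matching has at least $7K/27>K/4$ edges. Choose a matching $F$ with $\lfloor\rho K/4\rfloor$ edges and make them negative. If $A_F$ is the adjacency matrix of $F$, the resulting signed Laplacian is
$$M=L_0+2A_F.$$
Its comparison matrix is $L_0$, so $g=0$. Since $\|A_F\|\le1$, we have $\lambda_2\ge4$.

Let $u=\mathbf1/\sqrt K$ and $\epsilon^2=2|F|/K\in[\rho/4,\rho/2]$. Then $u^\top A_Fu=\|A_Fu\|^2=\epsilon^2$. For $x=au+y$ with $y\perp u$,
$$x^\top Mx\ge4\|y\|^2-4|a|\epsilon\|y\|+2a^2\epsilon^2\ge\frac{\epsilon^2}{2}\|x\|^2.$$
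Also $u^\top Mu=2\epsilon^2$. Hence $\rho/8\le\lambda_1\le\rho$, which proves the first claim.

*Step 2: a separating matrix.* Let $R$ be the largest integer with $2R$ less than the girth. A non-backtracking walk of length at most $R$ is determined by its endpoints.

Let $A_j$ count non-backtracking walks of length $j$, each weighted by the product of its edge signs, with $A_0=I$. Put
$$\mu=\rho/300,\qquad\theta=e^{-\mu},\qquad X=\mu I+\sum_{j=0}^R\theta^jA_j.$$
Then
$$\langle M,X\rangle=14K(1+\mu-\theta)\le28\mu K<\lambda_1\operatorname{tr}X.$$
By Lemma 1, it remains to show that $X$ is $k$-local for $k=\lfloor e^{\mu R/5}\rfloor\ge K^{c\rho}$.

*Step 3: local positivity.* Fix a set $S$ of at most $k$ nodes. Form a subgraph from $S$ and all paths of length at most $R$ between nodes of $S$. It has $n\le k^2R$ nodes. Denote its degree matrix by $D'$ and its signed walk matrices by $A_j'$.

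In this subgraph, at most $n^{\lceil j/R\rceil}$ non-backtracking walks of length $j$ start at any given node. For large $K$, the absolute row sums of $\sum_{j>R}\theta^jA_j'$ are therefore at most
$$Rn\sum_{i\ge1}(n\theta^R)^i\le2R^3k^4e^{-\mu R}\le\mu. \tag{9}$$
In particular, $T(z)=\sum_{j\ge0}z^jA_j'$ converges absolutely on $[0,\theta]$.

Extending a walk by one edge gives the standard recurrences [23]
$$A_1'A_1'=A_2'+D',\qquad A_j'A_1'=A_{j+1}'+A_{j-1}'(D'-I)\quad(j\ge2).$$
They hold with signs, because a retraced edge contributes $+1$. Consequently,
$$T(z)\big(I-zA_1'+z^2(D'-I)\big)=(1-z^2)I.$$
So the symmetric matrix $T(z)$ is invertible throughout $[0,\theta]$. As $T(0)=I$, continuity gives $T(\theta)\succ0$.

For $j\le R$, the matrices $A_j$ and $A_j'$ agree on $S\times S$. By (9), $X_{SS}\succeq T(\theta)_{SS}\succ0$. ∎

## 5 GDPA for Minor-Free Signed Graphs

The graphs in Theorem 2 are expanders. For graphs that exclude a clique minor $\mathsf K_h$, such as planar graphs ($h=5$), we can dispense with the spectral gap.

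**Theorem 3.** *Let $A$ be a real symmetric matrix whose graph has no $\mathsf K_h$ minor, where $h\ge3$. Suppose $A$ is PSD on a subspace $H$, and its comparison matrix has at most $r$ negative eigenvalues. Then*
$$\operatorname{fw}_H(A)\le C(r+1)h^2\log^4h.$$

Taking $A=M-\lambda_1I$ gives the statement in the introduction. If $M$ is balanced, we may also take $A=M-\lambda_{r+1}I$, with $H$ orthogonal to the first $r$ eigenvectors. This gives an exact certificate for $\lambda_{r+1}$ of the same order.

Neither parameter can be dropped:

- The all-ones matrix of size $h-1$ has $r\le1$ and factor width $h-1$.
- Let $H$ consist of the value vectors of polynomials $f$ of degree at most $r$ at $1,\dots,2r+1$. It has codimension $r$. Lagrange interpolation of $f^2$ writes $f(0)^2$ as a diagonal form on $H$, which therefore has at most $r$ negative entries. Its width is $r+1$, since $f(0)$ is not a combination of $r$ of these values.

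### 5.1 Counting Low Graph Frequencies

In Sections 5.1 and 5.2, $\mathcal G$ is connected and has no $\mathsf K_h$ minor. Let
$$L=\sum_{ij}w_{ij}(x_i-\sigma_{ij}x_j)^2$$
be a signed Laplacian on $\mathcal G$, with $w_{ij}>0$ and $\sigma_{ij}=\pm1$. Sums over $ij$ run over edges. Let $L^+$ be the Laplacian with the same weights and all signs positive.

For positive $\Pi=\operatorname{diag}(\pi_i)$, let $N(T)$ count the eigenvalues of $\Pi^{-1/2}L^+\Pi^{-1/2}$ that are at most $T$. For a scalar or vector signal $f$, write
$$\mathcal E(f)=\sum_{ij}w_{ij}|f_i-f_j|^2,\qquad\|f\|_\pi^2=\sum_i\pi_i|f_i|^2.$$

We use the following form of [17, Theorem 2]. There is $\beta=O(\log h)$, with $\beta\ge1$, such that for all nonnegative edge lengths on $\mathcal G$ and all $\Delta>0$, some random partition of the nodes has two properties:

- every part has diameter at most $\Delta$ in the shortest-path distance of $\mathcal G$;
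- each ball of radius $\Delta/\beta$ lies in one part with probability at least $1/2$.

Edges of length zero are handled by contracting them.

**Lemma 5.** *Fix edge lengths $d_{ij}\ge0$, a scale $\Delta>0$, and a signal $a\ge0$ with $m=\|a\|_\pi^2>0$. Suppose $\sum_{i\in S}\pi_ia_i^2\le\delta m$ for every set $S$ of diameter at most $\Delta$. Put*
$$E=\mathcal E(a)+\frac{\beta^2}{\Delta^2}\sum_{ij}w_{ij}\min(a_i,a_j)^2d_{ij}^2.$$
*Then $N(32E/m)\ge1/(4\delta)$.*

*Proof.* For each part $S$ of the random partition, define
$$\chi_S(i)=\min\{1,\beta\operatorname{dist}(i,S^c)/\Delta\},\qquad f_S=a\chi_S.$$
These signals have disjoint supports. By the second property, some partition has $\sum_S\|f_S\|_\pi^2\ge m/2$. Fix it.

On an edge with $a_j\le a_i$,
$$f_S(i)-f_S(j)=(a_i-a_j)\chi_S(i)+a_j\big(\chi_S(i)-\chi_S(j)\big).$$
The first term is nonzero for at most one part, and the second for at most two. Since $\chi_S$ is $(\beta/\Delta)$-Lipschitz, $\sum_S\mathcal E(f_S)\le4E$.

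The parts with $\mathcal E(f_S)>16(E/m)\|f_S\|_\pi^2$ therefore contribute at most $m/4$ to $\sum_S\|f_S\|_\pi^2$. At least $1/(4\delta)$ nonzero signals $f_S$ remain. Each edge meets at most two supports, so $\mathcal E(f)\le32(E/m)\|f\|_\pi^2$ on their span. The min–max principle finishes the proof. ∎

**Lemma 6.** *If $L-\Pi$ is PSD on $H$, then $\operatorname{fw}_H(L-\Pi)\le8N(128\beta^2)+4$.*

*Proof.* We apply (4) with $p=8N(128\beta^2)+1$ and $q=3$. Suppose a $3$-local $W$ satisfies (2) and $\langle L,W\rangle<m:=\langle\Pi,W\rangle$. Then $m>0$.

Put $a_i=\sqrt{W_{ii}}$. For nodes with $a_i,a_j>0$, define
$$c_{ij}=\frac{W_{ij}}{a_ia_j},\qquad d_{ij}=\sqrt{2-2|c_{ij}|}.$$
Any three such nodes are represented by unit vectors with inner products $c_{ij}$. The number $d_{ij}$ is their distance up to sign, so $d$ obeys the triangle inequality. Use these edge lengths, and assign length $2$ to edges with $a_ia_j=0$. Every edge satisfies
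$$W_{ii}+W_{jj}-2\sigma_{ij}W_{ij}\ge(a_i-a_j)^2+a_ia_jd_{ij}^2.$$
With $\Delta=1/2$, the quantity $E$ of Lemma 5 is thus at most $4\beta^2m$.

Let $S$ have diameter at most $1/2$ and mass $m_S=\sum_{i\in S}\pi_ia_i^2>0$. Then $a>0$ on $S$. Fix $o\in S$, and put $\epsilon_i=\operatorname{sign}c_{io}$. In a representation of $\{o,i,j\}$, the sign-adjusted vectors of $i$ and $j$ are both within $1/2$ of the vector of $o$. Hence $\epsilon_i\epsilon_jc_{ij}\ge1/2$.

Test (2) on the vector with entries $\epsilon_i\sqrt{\pi_i}\,a_i$ on $S$ and zero elsewhere. This gives $m_S^2/2\le m\,m_S/p$, so $m_S\le2m/p$. Lemma 5 now yields $N(128\beta^2)\ge p/8$, a contradiction. ∎

### 5.2 Choosing the Scalars

It remains to find a diagonal scaling that makes $N(128\beta^2)$ small. We need a combinatorial lemma.

**Lemma 7.** *Give $\mathcal G$ nonnegative edge lengths. Let $\mathcal F$ be a family of node sets, each inducing a connected subgraph of diameter at most $\delta$. If $\mathcal F$ has no $q$ pairwise disjoint members, then some union of at most $qh^2$ paths, each of length at most $4\delta$, meets every member.*

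*Proof.* We partition the nodes into connected sets $T_1,T_2,\dots$ as follows. At step $j$, choose a component $R_j$ of the remaining graph and a root in it. For each earlier $T_i$ adjacent to $R_j$, take a shortest path in $R_j$ from the root to a neighbor of $T_i$. Let $T_j$ consist of the root and these paths.

By induction, the sets adjacent to any one remaining component are pairwise adjacent. Together with that component they form a clique minor, so there are at most $h-2$ of them. Thus each $T_j$ is a union of at most $h-2$ shortest paths of $R_j$.

The *index* of a member of $\mathcal F$ is the first $j$ for which it meets $T_j$. Choose a member $S$ of largest index $j$, and a node $x\in S$. Then $S\subseteq R_j$.

Let $S'\in\mathcal F$ meet $S$. Its index is at most $j$, so a walk of length at most $2\delta$ leads from $x$ through $S$ to $S\cap S'$, and then through $S'$ to $T_1\cup\dots\cup T_j$. Stop the portion in $S'$ at its first node $z$ in that union, say $z\in T_i$.

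Before $z$, the whole walk stays in $R_j$. Hence either $i=j$ or $T_i$ is adjacent to $R_j$. In both cases $R_j\subseteq R_i$, so $z$ is within distance $2\delta$ of $x$ in $R_i$.

On a shortest path of $R_i$, the nodes within this distance of $x$ lie on a subpath of length at most $4\delta$. So at most $(h-1)(h-2)$ subpaths meet every member that meets $S$. Discard those members and repeat. The chosen sets $S$ are pairwise disjoint, so there are fewer than $q$ rounds. ∎

**Lemma 8.** *Let $A$ have graph $\mathcal G$ and comparison matrix $Z$. Suppose $Z$ is invertible with between $1$ and $r$ negative eigenvalues, and $Z^{-1}$ has no zero diagonal entry. For every $T\ge1$, there are positive diagonal matrices $V,\Pi$ and a signed Laplacian $L$ such that*
$$VAV=L-\Pi,\qquad N(T)\le C(r+1)h^2\beta T^{3/2}.$$

*Proof.* *Step 1: a variational problem.* Define
$$\psi(t)=\min\{1,(2-|t|/T)_+\},\qquad F(t)=\int_{|t|}^\infty\psi(\tau)\,\frac{d\tau}{\tau}.$$
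For $t\ne0$, $F$ is continuously differentiable, $tF'(t)=-\psi(t)$, and $F(t)\ge\max\{0,-\ln|t|\}$.

For $y\in\mathbb R^K$, let $Z_y$ have entries $e^{-(y_i+y_j)/2}Z_{ij}$. We minimize
$$\Phi(y)=\operatorname{tr}F(Z_y)-\frac1{2K}\sum_iy_i\qquad\text{subject to}\qquad\lambda_{\min}(Z_y)=-1.$$
The feasible set is closed and contains a constant vector. We have $\operatorname{tr}F(Z_y)\ge0$ and
$$\operatorname{tr}F(Z_y)\ge\ln\|Z_y^{-1}\|\ge\max_i\big(y_i+\ln|(Z^{-1})_{ii}|\big).$$
On a sublevel set of $\Phi$, these inequalities bound $\sum_iy_i$ from below and $\max_iy_i$ from above. So a minimizer $y$ exists.

By the Perron–Frobenius theorem, the eigenvalue $-1$ is simple, with a positive unit eigenvector $\phi$. Differentiation gives
$$\partial_{y_i}\lambda_{\min}(Z_y)=\phi_i^2,\qquad\partial_{y_i}\operatorname{tr}F(Z_y)=\psi(Z_y)_{ii}.$$
Hence $\psi(Z_y)_{ii}-1/(2K)=\nu\phi_i^2$ for a Lagrange multiplier $\nu$. Put $D=\operatorname{tr}\psi(Z_y)\ge\psi(-1)=1$. Summing over $i$ gives $\nu=D-1/2$, so
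$$\psi(Z_y)_{ii}\ge D\phi_i^2/2. \tag{10}$$

Set $\pi_i=\phi_i^2$ and $V_{ii}=e^{-y_i/2}\phi_i$. The matrix $L^+=\Pi^{1/2}(Z_y+I)\Pi^{1/2}$ is a Laplacian, and $VZV=L^+-\Pi$. Restoring the signs gives $VAV=L-\Pi$. Also $\sum_i\pi_i=1$ and $N(T)\le D$. It remains to bound $D$.

*Step 2: a spectral embedding.* Let $f_j$ be $\Pi$-orthonormal solutions of $L^+f_j=(1+t_j)\Pi f_j$, where the $t_j$ are the eigenvalues of $Z_y$. Define vectors
$$u_i=\Big(\sqrt{2\psi(t_j)/D}\;f_j(i)\Big)_{j=1}^K.$$
By (10), $|u_i|\ge1$. Since $\psi$ vanishes beyond $2T$, we have $\mathcal E(u)\le6T$. The $f_j$ are orthogonal for both $\Pi$ and $L^+$, so every orthogonal projection $P$ of rank at most $n$ satisfies
$$\|Pu\|_\pi^2\le2n/D,\qquad\mathcal E(Pu)\le6Tn/D. \tag{11}$$

Put $\hat u_i=u_i/|u_i|$, and use the edge lengths $d_{ij}=|\hat u_i-\hat u_j|$. Projection onto the unit ball does not increase distances, so $\sum_{ij}w_{ij}d_{ij}^2\le6T$.

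*Step 3: removing short paths.* Set
$$\Delta=32\beta\sqrt T,\qquad q=8(r+1),\qquad n=17qh^2\Delta.$$
Suppose, for contradiction, that $D\ge4096Tn$.

Apply Lemma 7 to the sets of $\pi$-mass greater than $1/q$ that induce connected subgraphs of diameter at most $2\Delta$. We obtain a union $B$ of at most $qh^2$ paths, each of length at most $8\Delta$, that meets all these sets.

Choose at most $n$ nodes so that every node of $B$ is within distance $1/2$ of one of them. Let $P$ project onto the span of their vectors. Then $|Pu_i|\ge|P\hat u_i|\ge1/2$ on $B$. The signal
$$a_i=(1-2|Pu_i|)_+$$
lies in $[0,1]$ and vanishes on $B$. By (11),
$$m=\|a\|_\pi^2\ge1-4\sqrt{2n/D}\ge\frac12,\qquad\mathcal E(a)\le\frac{24Tn}{D}\le\frac6{1024}.$$

Now change the length of every edge meeting $B$ to $2\Delta$. These edges have $\min(a_i,a_j)=0$, so the quantity $E$ of Lemma 5 satisfies
$$E\le\frac6{1024}+\frac{6T\beta^2}{\Delta^2}=\frac{12}{1024}.$$

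For the new lengths, a set of diameter at most $\Delta$ lies either in $B$ or in a ball of radius $\Delta$ in $\mathcal G-B$. Such a ball has $\pi$-mass at most $1/q$, by the choice of $B$. Lemma 5 therefore applies with $\delta=2/q$, and gives $N(3/4)\ge r+1$.

It follows that $VZV=L^+-\Pi$ has at least $r+1$ negative eigenvalues, a contradiction. Hence $D<4096Tn$, which is the claimed bound. ∎

We now prove Theorem 3.

*Proof.* Join the components of the graph by bridges, adding a term $\epsilon(x_i-x_j)^2$ to $A$ for each bridge. This creates no $\mathsf K_h$ minor. Then add $\epsilon'I$, with $\epsilon'>0$ chosen so that the comparison matrix and its principal submatrices of size $K-1$ are invertible.

These operations add the same PSD matrix to $A$ and to its comparison matrix, so they preserve the hypotheses. Both parameters can be arbitrarily small. By Lemma 1, it suffices to treat the perturbed matrix.

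If its comparison matrix is PSD, (1) gives width at most $2$. Otherwise, apply Lemma 8 with $T=128\beta^2$, and then Lemma 6. The resulting width is $O((r+1)h^2\beta^4)$. ∎

## 6 Replacing the PSD Cone with Block Constraints

The condition $\operatorname{fw}_H(M)\le k$ is convex. It can be written with linear equations and at most $\binom Kk$ PSD blocks of size $k$. Our theorems give two settings in which it can replace the PSD constraint without loss.

First, let $M^*$ minimize an objective $Q(M)$ over PSD matrices, possibly under further constraints. Suppose $k$ is at least the order that Theorem 1 or Theorem 3 gives for $M^*$. Since
$$M^*=(M^*-\lambda_1I)+\lambda_1I,\qquad\lambda_1\ge0,$$
the matrix $M^*$ satisfies the block constraint. The optimal value is therefore unchanged. This guarantee depends on the spectrum or the graph of $M^*$.

Second, fix a balanced signed graph with no $\mathsf K_h$ minor, and a subspace $H$ of codimension $r$. Any generalized Laplacian of this graph that is PSD on $H$ has at most $r$ negative eigenvalues, and so does its comparison matrix. For these matrices, Theorem 3 makes positivity on $H$ *equivalent* to the block constraint with $k=O((r+1)h^2\log^4h)$. This holds for every objective, and the formulation has polynomial size when $r$ and $h$ are fixed.

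In both settings the number of blocks is large, and we claim no speedup over eigen-decomposition.

## 7 Conclusion

Perfect alignment survives the loss of balance, at the price of larger blocks. When the Gershgorin error is a fixed fraction $\rho$ of the distance from $g$ to the second eigenvalue, the worst-case block size is $K^{\Theta(\rho)}$. On graphs excluding a fixed minor, the block size is at most linear in one plus the number of comparison eigenvalues below the target. Two questions remain open: the best constant in the exponent, and whether the required blocks can be found as cheaply as the scalars of GDPA.
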